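\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp error bounds for deep ReLU networks on Kolmogorov--Arnold superpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanelli and Yang used the Kolmogorov--Arnold superposition theorem to approximate a set of functions of $n$ variables with error $\epsilon$ by ReLU networks of size about $\epsilon^{-[1+\log_2(n+1)]/2}$. We reduce this to $\OO(n\log(1/\epsilon))$ on a dense space that contains their set, and show that every nonconstant function in that space requires this size. For outer functions of H\"older smoothness $s>0$, we prove that the optimal size has order $\epsilon^{-1/(2s)}$ in every dimension. The proofs rest on an expansion of the inner function in Cantor functions.
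\end{abstract}

\section{Introduction}

Hilbert's 13th problem asks whether a certain function of three variables can be built from functions of two. For continuous functions, Arnold \cite{arnold} and Kolmogorov \cite{kolmogorov} found in 1957 that much more is true. Every continuous $f:[0,1]^n\to\R$ has the form
\begin{align}\label{eq:general}
f(x_1,\ldots,x_n)=\sum_{j=0}^{2n}\phi_j\Big(\sum_{i=1}^n\psi_{i,j}(x_i)\Big),
\end{align}
where all functions are continuous and only the \textit{outer} functions $\phi_j$ depend on $f$. An explicit version, with translates of a single \textit{inner} function $\psi$, was developed by Sprecher \cite{sprecher}, K\"oppen \cite{koppen}, and Braun and Griebel \cite{braun}.

Hecht-Nielsen read this formula as a neural network in 1987 \cite{hecht}. Girosi and Poggio objected that its constituents are too rough to be useful \cite{girosi}, and K\r{u}rkov\'a answered with an approximate version \cite{kurkova}.

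Error bounds for deep ReLU networks were obtained by Montanelli and Yang \cite{MY}. They introduced a set $K_C$ of functions with well-behaved outer functions, and approximated its elements with error $\epsilon$ by networks of depth and size $\epsilon^{-[1+\log_2(n+1)]/2}$, up to constants and logarithms. The exponent comes from applying Yarotsky's theorem \cite{yarotsky18} to $\psi$, whose H\"older exponent is only $\log_{2n+2}2$. Lai and Shen \cite{lai} used Lorentz's monotone inner functions instead, and reached size $\OO(\epsilon^{-1})$ for Lipschitz outer functions. He \cite{he} extended this bound to all widths and depths. (When the inner functions are Lipschitz too, as in \cite{fridman}, Yarotsky's theorem directly gives $\OO(\epsilon^{-1/2})$.) Schmidt-Hieber \cite{schmidt} modified the representation so that smoothness passes from $f$ to the outer function, with rates that depend on $n$.

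A separate line of work shows that rough functions can be cheap for deep networks if they are self-similar. Daubechies et al.\ proved exponential convergence for refinable functions \cite{daubechies}, and Bolorkhuu and Gantumur realized refinement iterates with stage-dependent forcing at linear depth \cite{gantumur}. The constants in these results depend on the refinement rule, which for $\psi$ changes with the dimension.

We keep the superposition used by Montanelli and Yang, and determine its cost.\footnote{As in \cite{yarotsky17,MY}, the \textit{depth} $L$ counts layers, the \textit{size} $W$ counts weights including biases, and connections may skip layers. Errors are measured in the uniform norm, and $\log=\log_2$. Constants in $\OO(\cdot)$ are absolute, and in particular independent of $n$, unless a subscript shows a dependence. Rates quoted from earlier work are for fixed $n$.} We show that all $2n+1$ inner sums can be computed together to accuracy $\epsilon$ with $\OO(n\log(n/\epsilon))$ weights. This leads to two results.
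\begin{itemize}
\item Every nonconstant function with piecewise linear outer functions has optimal size of exact order $n\log(1/\epsilon)$ as $\epsilon\to0$. The functions with such outer functions form a dense space that contains every $K_C$. The algebraic convergence in \cite{MY} thus becomes exponential.
\item For outer functions of smoothness $s>0$, size $\OO_s(n\epsilon^{-1/(2s)}+n\log n)$ suffices, and the order in $\epsilon$ is optimal. For a wide range of depths $L$, the optimal size is $n\epsilon^{-1/s}/(L\log(1/\epsilon))$, up to factors independent of $n$, $L$ and $\epsilon$.
\end{itemize}
We also lower the bound of \cite{lai,he}, in their own setting, from $\epsilon^{-1}$ to $\epsilon^{-1/2}\log^{1/2}(1/\epsilon)$.

Section~\ref{sec:kast} recalls the superposition and expands its inner function. Section~\ref{sec:approx} builds networks for the inner and outer functions, and Section~\ref{sec:main} contains the main theorem.

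\section{Structure of the constructive superposition theorem}\label{sec:kast}

We use the parameters of the main theorem of \cite{MY}. For an integer $n\geq2$, let
\begin{align*}
q=2n+1,\quad \gamma=q+1,\quad a=\frac1{q\gamma},\quad h_k=\gamma^{-(1+n+\cdots+n^{k-1})},
\end{align*}
and let $\lambda_1=1$ and $\lambda_i=\sum_{k\geq1}h_k^{i-1}$ for $2\leq i\leq n$. Since $\gamma\geq6$, comparison with geometric series gives
\begin{align}\label{eq:lambda}
\lambda_i\geq\gamma^{1-i},\qquad \sum_{i>r}\lambda_i\leq\tfrac{36}{25}\gamma^{-r}\quad(r\geq1),\qquad \sum_i\lambda_i\leq\tfrac54 .
\end{align}

K\"oppen's inner function is the continuous function $\psi$ on $[0,2)$ determined by the following rules. First, $\psi(i/\gamma)=i/\gamma$ for integers $i$, and $\psi(x+1)=\psi(x)+1$. Second, for $k\geq2$ and every multiple $d\in[0,1)$ of $\gamma^{1-k}$,
\begin{equation}\label{eq:koppen}
\begin{aligned}
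\psi(d+i\gamma^{-k})&=\psi(d)+ih_k,\qquad 0\leq i\leq\gamma-2,\\
\psi(d+(\gamma-1)\gamma^{-k})&=\tfrac12\big[\psi(d+(\gamma-2)\gamma^{-k})+\psi(d+\gamma^{1-k})\big].
\end{aligned}
\end{equation}
The \textit{inner sums} are
\begin{align*}
\xi_j(x)=\sum_{i=1}^n\lambda_i\psi(x_i+ja),\qquad x\in[0,1]^n,\quad 0\leq j\leq2n.
\end{align*}

\begin{theorem}[Kolmogorov--Arnold superposition theorem {\cite[Thm.~2.1]{braun}}]\label{thm:kast}
Every continuous $f:[0,1]^n\to\R$ can be written, with continuous outer functions $\phi_j$, as
\begin{align}\label{eq:kast}
f=\sum_{j=0}^{2n}\phi_j\circ\xi_j.
\end{align}
\end{theorem}

This theorem motivates the sets of functions studied below, but our bounds for those sets do not depend on it.

We first solve the recursion \eqref{eq:koppen}. Let $\chi_0(t)=\min\{1,\max\{0,t\}\}$ and
\begin{align}\label{eq:cantor}
\chi_{p+1}(t)=\tfrac12\big[\chi_p(\gamma t)+\chi_p(\gamma t-q)\big].
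\end{align}
Each $\chi_p$ is continuous and nondecreasing, and equals $0$ for $t\leq0$ and $1$ for $t\geq1$. At most one of $\gamma t$ and $\gamma t-q$ lies in $(0,1)$, so the recursion halves uniform distances between such functions. Hence $\chi_p$ converges to a Cantor function $\chi$, with $\Vert\chi-\chi_p\Vert_\infty\leq2^{-p}$.

A \textit{cell of level} $k\geq1$ is an interval $I=[\ell,\ell+1]/(q\gamma^k)$, where $\ell\geq0$ is an integer. The \textit{color} of $\ell$, and of $I$, is the $j\in\{0,\ldots,2n\}$ with $\ell+j+1\equiv0\pmod q$. We write $\chi_I(x)=\chi(q\gamma^kx-\ell)$. A cell $I$ has $\gamma$ \textit{children} at the next level. Because $\gamma\equiv1\pmod q$, the first child $I'$ and the last child $I''$ have the color of $I$, and the other children do not. Equation~\eqref{eq:cantor} gives
\begin{align}\label{eq:children}
\chi_I=\tfrac12(\chi_{I'}+\chi_{I''}).
\end{align}
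Finally, let
\begin{align*}
S_j(u)=\sum_{\ell\geq0\text{ of color }j}\chi(u-\ell),\qquad w_k=h_k-\gamma h_{k+1}>0.
\end{align*}
Then $S_j(0)=0$, $S_j(u+q)=S_j(u)+1$ for $u\geq0$, and, by telescoping,
\begin{align}\label{eq:telescope}
\sum_{l\geq k}\gamma^{l-k}w_l=h_k.
\end{align}

\begin{proposition}[Expansion of the inner function]\label{prop:expansion}
For $x\in[0,1]$ and $0\leq j\leq2n$,
\begin{align}\label{eq:expansion}
\psi(x+ja)=\psi(ja)+\sum_{k\geq1}w_kS_j(q\gamma^kx).
\end{align}
The function $\psi$ is strictly increasing and satisfies $\psi(x+1/\gamma)=\psi(x)+1/\gamma$. Across a cell of level $k$ in $[0,1]$ whose color is not $j$, the function $\psi(\cdot+ja)$ increases by at most $\gamma h_{k+1}/q$.
\end{proposition}

\begin{proof}
Let $\Psi(x)=\sum_{l\geq1}w_lS_0(q\gamma^lx)$. By \eqref{eq:telescope}, the series converges uniformly on $[0,2]$, and the terms with $l\geq k$ increase by exactly $h_k$ in total when $x$ increases by $\gamma^{-k}$. The case $k=1$ gives $\Psi(x+1/\gamma)=\Psi(x)+1/\gamma$, and $\Psi(0)=0$.

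Let $k\geq2$ and let $d$ be a multiple of $\gamma^{1-k}$. The interval $[d,d+\gamma^{1-k}]$ consists of $q$ cells of level $k-1$, and only the last one, $I$, has color $0$. By repeated use of \eqref{eq:children}, the terms with $l<k$ add up on this interval to a constant plus a multiple of $\chi_I$. Now $\chi_I(d+i\gamma^{-k})=\chi(qi/\gamma-q+1)$ equals $0$ for $i\leq\gamma-2$, equals $\chi(1/\gamma)=1/2$ for $i=\gamma-1$, and equals $1$ for $i=\gamma$. Thus $\Psi$ satisfies \eqref{eq:koppen}, and $\Psi=\psi$ by continuity. It is strictly increasing because every interval contains a cell of color $0$.

Next, $q\gamma^kja=j\gamma^{k-1}$ is an integer congruent to $j$ modulo $q$. Hence $S_0(u+j\gamma^{k-1})=S_0(j\gamma^{k-1})+S_j(u)$ for $u\geq0$, which proves \eqref{eq:expansion}.

On a cell of level $k$ whose color is not $j$, the first $k$ terms of the series in \eqref{eq:expansion} are constant, again by \eqref{eq:children}. For $l>k$, the cell contains $(\gamma^{l-k}-1)/q$ cells of level $l$ and color $j$. The increase is therefore at most $q^{-1}\sum_{l>k}\gamma^{l-k}w_l=\gamma h_{k+1}/q$.
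\end{proof}

In particular, $0\leq\psi(x+ja)\leq1+1/\gamma\leq7/6$, so each $\xi_j$ takes values in $[0,2]$.

We now define our sets of functions. Let $\PP_n$ be the space of functions \eqref{eq:kast} whose outer functions are continuous and piecewise linear, with finitely many breakpoints. It is dense in $C([0,1]^n)$ by Theorem~\ref{thm:kast}. For $s>0$ and $m=\lceil s\rceil$, let $B^s$ be the set of $\phi\in C^{m-1}(\R)$ with
\begin{align*}
\max_{0\leq i<m}\Vert\phi^{(i)}\Vert_\infty\leq1,\qquad \vert\phi^{(m-1)}(y)-\phi^{(m-1)}(y')\vert\leq\vert y-y'\vert^{s-m+1}.
\end{align*}
Let $\HH_n^s$ be the set of functions \eqref{eq:kast} with $q\phi_j\in B^s$ for all $j$. The factor $q$ ensures that $\Vert f\Vert_\infty\leq1$.

The set $K_C$ is defined through the iterative construction of the outer functions \cite[Prop.~2.4]{MY}. That construction selects grid levels $k_1,k_2,\ldots$ and produces superpositions $f_r$, starting from $f_0=0$, whose errors $e_r=f-f_r$ satisfy $\Vert e_r\Vert_\infty\leq\eta^r\Vert f\Vert_\infty$ for a fixed $\eta<1$. The outer functions of $f_r$ are
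\begin{align*}
\phi_j^r=\frac1q\sum_{l=1}^r\sum_d e_{l-1}(d)\,\theta_{j,k_l,d}.
\end{align*}
Here $d$ runs over a grid of $\gamma^{nk_l}$ points, and $\theta_{j,k,d}$ is a trapezoid with slopes $0$ and $\pm1/h_{k+1}$ that does not depend on $f$. For an integer $C\geq1$, the set $K_C$ consists of those $f$ for which $k_r\leq C$ for all $r$.

\begin{proposition}[Outer functions on $K_C$]\label{prop:KC}
We have $K_C\subset\PP_n$. If $f\in K_C$ and $\Vert f\Vert_\infty\leq1$, then its outer functions have at most $8q\gamma^{nC}$ breakpoints in total, and their Lipschitz constants add up to at most $2\gamma^{3n^C}/(1-\eta)$.
\end{proposition}

\begin{proof}
For each $j$, at most $\sum_{k\leq C}\gamma^{nk}\leq2\gamma^{nC}$ trapezoids ever occur. The coefficient of each one converges as $r\to\infty$, to a number of modulus at most $\Vert f\Vert_\infty/(q(1-\eta))$. Each trapezoid has four breakpoints and slopes of modulus at most $\gamma^{2n^C}$. Finally, $nC\leq n^C$.
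\end{proof}

Thus $K_C$ lies in a finite-dimensional space, and we do not know a nonzero element of it. For this reason we state our results for $\PP_n$ and $\HH_n^s$.

\section{Approximation of the inner sums and outer functions by deep ReLU networks}\label{sec:approx}

Our constructions use linear units as well as ReLU units. Replacing each linear unit by two ReLU units at the end multiplies the size by at most four. Maxima, minima, the median of three numbers, and Boolean gates on $\{0,1\}$ cost $\OO(1)$ weights. A continuous piecewise linear function of one variable with $P$ breakpoints costs $\OO(P+1)$ weights and $\OO(1)$ layers.

We start with an elementary construction in the spirit of \cite{daubechies,gantumur}, whose constants do not depend on $\gamma$.

\begin{proposition}[Exact networks for staircases]\label{prop:stairs}
For integers $p,t\geq0$ and a real number $T>1$, the function $u\mapsto\sum_{\ell=0}^{2^t-1}\chi_p(u-T\ell)$ is computed on $\R$ by a ReLU network of size $\OO(p+t+1)$.
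\end{proposition}

\begin{proof}
Let $F:\R\to[0,H]$ equal $0$ on $(-\infty,0]$ and $H$ on $[b,\infty)$, and let $b'>b$. Define three consecutive ramps $r_i(u)=\chi_0\big(3(u-b)/(b'-b)-i\big)$, $i=0,1,2$. Then
\begin{align}\label{eq:double}
F(u)+F(u-b')=\max\big\{Hr_0(u),\;Hr_2(u)+F(u-b'r_1(u))\big\}.
\end{align}
Indeed, both sides equal $F(u)$ for $u\leq b$, and $H+F(u-b')$ for $u\geq b'$. On $[b,b']$, the left side is $H$. On the first third of that interval, the second entry of the maximum is $H$ and the first is at most $H$. On the other two thirds, the first entry is $H$. The second is then at most $H$, because $r_2=0$ on the middle third and $F(u-b')=0$ on the last.

The right side of \eqref{eq:double} evaluates $F$ once and uses $\OO(1)$ further weights. Applying this $p$ times to \eqref{eq:cantor} produces $\chi_p$. Applying it $t$ more times, with $b=T(2^i-1)+1$ and $b'=T2^i$ for $0\leq i<t$, produces the staircase.
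\end{proof}

The inner sums contain $n(2n+1)$ values of $\psi$. We can avoid computing them separately, because the fine scales in \eqref{eq:expansion} are common to all shifts.

\begin{proposition}[Approximation of the inner sums by deep ReLU networks]\label{prop:inner}
For $n\geq2$ and $0<\epsilon<1$, there is a ReLU network of depth $\OO(\log(n/\epsilon))$ and size $\OO(n\log(n/\epsilon))$, with outputs $\tilde\xi_0,\ldots,\tilde\xi_{2n}\in[0,2]$, such that $\vert\xi_j-\tilde\xi_j\vert\leq\epsilon$ on $[0,1]^n$ for all $j$.
\end{proposition}

\begin{proof}
Let $\Lambda=\lceil\log_\gamma(1/\epsilon)\rceil+1$ and $p=\lceil\Lambda\log\gamma\rceil$, and let $K$ be the least integer with $n^K>\Lambda$. Define $S_{j,r}$ like $S_j$, with $\chi_r$ in place of $\chi$, and let $G(u)=\lfloor u\rfloor+\chi_p(u-\lfloor u\rfloor)$.

Iterating \eqref{eq:cantor} gives $\chi_{p+r}(t)=2^{-r}\sum_\ell\chi_p(\gamma^rt-\ell)$, where $\ell$ runs over a set of integers that does not depend on $p$. Since $\chi_p(u-\ell)=\chi_0(G(u)-\ell)$, it follows that $\chi_{p+r}(t)=\chi_r(\gamma^{-r}G(\gamma^rt))$. As $G$ commutes with integer translations, we obtain, for $k\leq K$,
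\begin{align*}
S_{j,p+K-k}(q\gamma^kx)=S_{j,K-k}(\gamma^{k-K}z),\qquad z=G(q\gamma^Kx).
\end{align*}
The number $z$ depends on neither $j$ nor $k$. For $x\in[0,1]$, set
\begin{align*}
\tilde\psi_j(x)=\psi(ja)+\sum_{k=1}^Kw_kS_{j,K-k}(\gamma^{k-K}z).
\end{align*}
We have $\vert S_j-S_{j,r}\vert\leq2^{-r}$ and $0\leq S_j(q\gamma^kx)\leq\gamma^k$. Hence \eqref{eq:expansion} and \eqref{eq:telescope} give
\begin{align*}
\vert\psi(x+ja)-\tilde\psi_j(x)\vert\leq2^{-p}+\gamma^{K+1}h_{K+1}\leq\gamma^{-\Lambda}+\gamma^{1-n^K}\leq2\gamma^{-\Lambda}.
\end{align*}
Let $n'=\min\{n,\Lambda\}$, and let $\tilde\xi_j$ be $\sum_{i\leq n'}\lambda_i\tilde\psi_j(x_i)$, clipped to $[0,2]$. By \eqref{eq:lambda}, its error is at most $(\frac52+\frac76\cdot\frac{36}{25})\gamma^{-\Lambda}\leq\epsilon$.

It remains to count weights. For $u\geq0$ we have $G(u)=\sum_{\ell\geq0}\chi_p(u-\ell)$. Separating even and odd $\ell$, Proposition~\ref{prop:stairs} computes $G$ on $[0,q\gamma^K]$ with $\OO(p+K\log\gamma)$ weights. With $T=q$, it computes each $S_{j,K-k}$ on $[0,q\gamma^k]$ with $\OO(K\log\gamma)$ weights. The whole network therefore has depth $\OO(p+K\log\gamma)$ and size
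\begin{align*}
\OO\big(n'p+n\,n'K^2\log\gamma\big).
\end{align*}
If $K\leq2$, then $n'K^2\leq4\Lambda$. If $K\geq3$, then $\Lambda\geq n^{K-1}\geq n2^{K-2}$, so $n'K^2\leq5\Lambda$. The claim follows, since $K\leq\Lambda$ and $\Lambda\log\gamma=\OO(\log(n/\epsilon))$.
\end{proof}

For the outer functions we use the median device of Lu, Shen, Yang and Zhang \cite{lu}. If $u\in[0,2^t)$ has fractional part at most $2/3$, the leading binary digit of $\lfloor u\rfloor$ is $\chi_0(3(u-2^{t-1})+1)$. Subtracting its contribution and repeating gives all $t$ digits with $\OO(t)$ weights. For $y\in[0,2]$, at least two of the three numbers $2^by$, $2^by+\frac13$ and $2^by+\frac23$ have fractional part at most $2/3$. Consequently, to approximate a function on $[0,2]$, it is enough to approximate its values on $2^{-b}\Z\cap[0,4)$ from the binary digits of the argument. We run three copies of such a network and take the median, which lies between two valid outputs. This adds $\OO(b)$ weights and layers, and adds the modulus of continuity at $2^{-b}$ to the error.

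The next proposition is a version of known univariate results \cite{yarotsky18,YZ,lu,SYZ,siegel,nagler}, based on bit extraction \cite{BMM,BHLM}. We include a proof because we need it for size and depth, with no logarithmic loss.

\begin{proposition}[Approximation of the outer functions by deep ReLU networks]\label{prop:outer}
Let $\phi\in B^s$, $0<\epsilon<1$, $N=\epsilon^{-1/s}$ and $1\leq D\leq\sqrt N$. There is a ReLU network $\tilde\phi$ with $\vert\phi-\tilde\phi\vert\leq\epsilon/2$ on $[0,2]$, whose depth and size satisfy
\begin{align*}
L=\OO_s\big(D+\log^2(2N)\big),\qquad W=\OO_s\Big(\frac{N}{D\log(2N/D^2)}\Big).
\end{align*}
\end{proposition}

\begin{proof}
Let $m=\lceil s\rceil$, $J=\lceil\log N\rceil+J_0$ and $E=\lceil sJ\rceil$, where the integer $J_0\geq1$ will depend only on $s$. Set $z_i=\lfloor2^E\phi(i2^{-J})\rfloor$. The $m$th differences of $\phi$ with step $2^{-J}$ are at most $2^{-sJ}$ in modulus, so $\vert\Delta^mz_i\vert\leq2+2^m$.

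Split the indices $0\leq i<2^{J+2}$ into blocks whose length is the power of two in $[J,2J)$. The \textit{record} of the block starting at $i_0$ lists $z_{i_0},\ldots,z_{i_0+m-1}$, and $\Delta^mz_i$ for all $i$ in the block. Each record fits in $b=\OO_s(J)$ bits, and all records together fit in $\OO_s(N)$ bits.

Let $y\in2^{-\max\{J,E\}}\Z\cap[0,4)$ be given in binary, and let $i=\lfloor2^Jy\rfloor$. From the record of the block containing $i$, we recover $z_i,\ldots,z_{i+m-1}$ by $\OO_s(J)$ additions and selections of integers with $\OO_s(J)$ bits. With $\OO_s(1)$ multiplications of such integers and one fixed rescaling, we then evaluate at $y$ the polynomial of degree $m-1$ that interpolates the values $2^{-E}z_i,\ldots,2^{-E}z_{i+m-1}$. This takes $\OO_s(J^2)$ Boolean gates. Interpolation reproduces the Taylor polynomial of $\phi$ at $i2^{-J}$, so the error is $\OO_s(2^{-sJ})$. The median device adds at most $2^{-sJ}$, and the total is at most $\epsilon/2$ for large $J_0$.

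It remains to retrieve the record. Let $r=\lceil\log(2\sqrt N/D)\rceil$, so that $Dr\leq D2^r\leq4\sqrt N$. Concatenate groups of $2^v$ consecutive records into \textit{words}, where $v\geq0$ is least with $2^vb\geq Dr$. There are $\OO_s(N/(Dr))$ words, each with at most $b+2Dr$ bits. A piecewise linear function with $\OO_s(N/(Dr))$ breakpoints maps the index of a word to that word, read as an integer.

We remove the base-$2^r$ digits of this integer one at a time, starting with the leading one. There are $\OO(D+b/r)$ steps, each performed by a piecewise linear function with $\OO(2^r)$ breakpoints. We split all digits into bits in parallel, and select the required record with a binary tree of Boolean selectors. These last two stages use $\OO(b+Dr)$ weights and $\OO(J)$ layers. The depth is therefore $\OO_s(D+J^2)$, and the size is
\begin{align*}
\OO_s\Big(\frac N{Dr}+\Big(D+\frac br\Big)2^r+J^2\Big)=\OO_s\Big(\frac N{Dr}\Big),
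\end{align*}
because $b$ and $J^2$ are $\OO_s(\sqrt N)$, and $\sqrt N\leq4N/(Dr)$. Finally, $2r\geq\log(2N/D^2)$.
\end{proof}

\section{Main theorem}\label{sec:main}

The upper bounds below combine Propositions~\ref{prop:inner} and \ref{prop:outer}. The lower bounds come from Proposition~\ref{prop:expansion}, and they hold for all ReLU networks, whether or not these have the form of a superposition.

\begin{theorem}[Optimal approximation of Kolmogorov--Arnold superpositions]\label{thm:main}
Let $n\geq2$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Let $f\in\PP_n$ have outer functions with $P$ breakpoints in total, whose Lipschitz constants add up to at most $\nu$, where $\nu\geq1$. There is a ReLU network $\tilde f$ with $\Vert f-\tilde f\Vert_\infty\leq\epsilon$ and
\begin{align*}
L=\OO\big(\log(n\nu/\epsilon)\big),\qquad W=\OO\big(n\log(n\nu/\epsilon)+P\big).
\end{align*}
\item[(ii)] For every nonconstant $f\in\PP_n$ there is a constant $c_f$, independent of $\epsilon$, such that every ReLU network $\tilde f$ with $\Vert f-\tilde f\Vert_\infty\leq\epsilon$ satisfies
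\begin{align*}
W\geq n\log(1/\epsilon)-c_f,\qquad L\log\Big(e+\frac{eW}{nL}\Big)\geq\log(1/\epsilon)-c_f.
\end{align*}
\item[(iii)] Let $s>0$, $N=\epsilon^{-1/s}$ and $1\leq D\leq\sqrt N$. For every $f\in\HH_n^s$ there is a ReLU network $\tilde f$ with $\Vert f-\tilde f\Vert_\infty\leq\epsilon$ and
\begin{align*}
L=\OO_s\big(D+\log^2(2N)+\log n\big),\qquad W=\OO_s\Big(\frac{nN}{D\log(2N/D^2)}+n\log n\Big).
\end{align*}
In particular, $D=\sqrt N$ gives $W=\OO_s(n\epsilon^{-1/(2s)}+n\log n)$.
\item[(iv)] There are $c_s>0$ and $\epsilon_0(n,s)>0$ with the following property. Suppose that $\epsilon\leq\epsilon_0(n,s)$, and that every $f\in\HH_n^s$ is within $\epsilon$ of a ReLU network of depth at most $L$ and size at most $W$, whose architecture may depend on $f$. Then, with $N=\epsilon^{-1/s}$,
\begin{align*}
W\geq c_s\max\Big\{\sqrt{nN},\;\frac{nN}{L\log N}\Big\}.
\end{align*}
\end{enumerate}
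\end{theorem}

\begin{proof}[Proof of (i) and (iii)]
For (i), apply Proposition~\ref{prop:inner} with accuracy $\epsilon/\nu$, and let $\tilde f=\sum_j\phi_j\circ\tilde\xi_j$. The outer functions are computed exactly, with $\OO(P+n)$ weights and $\OO(1)$ layers.

For (iii), let $\alpha=\min\{s,1\}$. Apply Proposition~\ref{prop:inner} with accuracy $(\epsilon/2)^{1/\alpha}$, and let $\tilde\phi_j$ be the network of Proposition~\ref{prop:outer} for $q\phi_j$. Functions in $B^s$ are $\alpha$-H\"older with constant $1$, so $\tilde f=q^{-1}\sum_j\tilde\phi_j\circ\tilde\xi_j$ has error at most $\epsilon$. The inner sums cost $\OO_s(n\log N+n\log n)$ weights, and $\log N=\OO(\sqrt N)=\OO(N/(D\log(2N/D^2)))$.
\end{proof}

\begin{proof}[Proof of (ii)]
Following \cite{montufar,telgarsky}, we count linear regions. To obtain the factor $n$, we show that subtracting a suitable linear function from $f$ creates about $\epsilon^{-n}$ local maxima that survive perturbations of size $\epsilon$.

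Each $\xi_j$ is strictly increasing in $x_1$. Hence the points $x\in(0,1)^n$ at which no $\xi_j(x)$ is a breakpoint of $\phi_j$ form a dense open set. If all slopes $\phi_j'(\xi_j(x))$ vanished on this set, $f$ would take finitely many values there, and would be constant. So there is an open box $\prod_iQ_i\subset(0,1)^n$ on which
\begin{align*}
f(x)=\text{const}+\sum_{i=1}^n\lambda_ig(x_i),\qquad g(t)=\sum_{j=0}^{2n}\mu_j\psi(t+ja),
\end{align*}
with $\mu_{j_0}\neq0$ for some $j_0$. Replacing $f$ by $-f$ if necessary, we assume that $\mu_{j_0}>0$.

Fix $k_0$ such that every $Q_i$ contains a cell $I_i$ of level $k_0$ and color $j_0$. For $k>k_0$, set $A=\mu_{j_0}w_{k_0}2^{k_0-k}$. Starting from $I_i$ and passing repeatedly to a first or last child, we obtain $2^{k-1-k_0}$ disjoint cells of level $k-1$ and color $j_0$. Let $I$ be one of them, and let $[t_0,t_1]$ and $[t_1,t_2]$ be its first two children. Proposition~\ref{prop:expansion} and \eqref{eq:children} show that:
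\begin{itemize}
\item $\psi(\cdot+j_0a)$ increases by at least $w_{k_0}2^{k_0-k}$ across $[t_0,t_1]$;
\item it increases by at most $\gamma h_{k+1}/q$ across $[t_1,t_2]$;
\item for $j\neq j_0$, $\psi(\cdot+ja)$ increases by at most $\gamma h_k/q$ across $I$.
\end{itemize}
Thus $g(t_1)-g(t_0)\geq A-\OO_f(h_k)$ and $g(t_2)-g(t_1)=\OO_f(h_k)$. Let $H(t)=g(t)-\frac12Aq\gamma^kt$. Since $2^kh_k\to0$, for all large $k$ we have
\begin{align*}
H(t_1)\geq\max\{H(t_0),H(t_2)\}+A/4.
\end{align*}

Products of the intervals $[t_0,t_2]$ form $2^{n(k-1-k_0)}$ disjoint boxes. On each box, the maximum of $\sum_i\lambda_iH(x_i)$ exceeds its maximum over the boundary by at least $\gamma^{1-n}A/4$. For small $\epsilon$, take the largest $k$ with $\gamma^{1-n}A/4>2\epsilon$, so that $k=\log(1/\epsilon)+\OO_f(1)$. Then
\begin{align*}
F(x)=\tilde f(x)-\tfrac12Aq\gamma^k\sum_i\lambda_ix_i
\end{align*}
attains its maximum over each box at an interior point, and is strictly smaller on the boundary. Choose one such point in each box.

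The inputs with a given pattern of active ReLU units form a convex set on which $F$ is affine. If two chosen points had the same pattern, $F$ would be affine on the segment between them, with a local maximum at both ends. It would then be constant on a segment that meets the boundary of the first box, which is impossible. The network therefore has at least $2^{n\log(1/\epsilon)-c_f}$ patterns. Enlarging $c_f$ extends this to all $\epsilon<1$.

On the other hand, there are at most $2^W$ patterns. Moreover, once the pattern of the earlier layers is fixed, a layer with $U$ units applies $U$ affine tests on $\R^n$. It has at most $\sum_{i\leq n}\binom Ui\leq(e+eU/n)^n$ patterns. By the inequality of arithmetic and geometric means, the total is at most $(e+eW/(nL))^{nL}$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of (iv)]
\textit{Step 1: the range of $n$ of the inner sums contains many cubes.} For $1\leq i\leq n$, the cell $I_i=[i-1,i]/(q\gamma)$ has level $1$ and color $j_i=q-i$. Let $Q=\prod_iI_i$, and let $x^0$ be its lowest corner. By Proposition~\ref{prop:expansion} and \eqref{eq:lambda}, on the face of $Q$ where $x_i$ is smallest,
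\begin{align*}
\xi_{j_i}(x)-\xi_{j_i}(x^0)\leq\tfrac54\gamma h_2/q\leq\tfrac14\gamma^{-n}.
\end{align*}
On the opposite face, the same difference is at least $\lambda_iw_1\geq\frac56\gamma^{-n}$. The Poincar\'e--Miranda theorem shows that the image of $Q$ under $(\xi_{j_1},\ldots,\xi_{j_n})$ contains $\prod_iY_i$, where $Y_i=\xi_{j_i}(x^0)+\gamma^{-n}[\frac14,\frac34]$.

For $d\in\{0,\ldots,\gamma-1\}^n$, the box $Q+d/\gamma$ lies in $[0,1]^n$. This translation adds $t_d=\gamma^{-1}\sum_i\lambda_id_i$ to every inner sum, so the range also contains $\prod_i(Y_i+t_d)$. We have
\begin{align*}
0\leq t_d-\sum_id_i\gamma^{-i}\leq\sum_{i\geq2}\sum_{k\geq2}h_k^{i-1}\leq\tfrac{36}{25}h_2<\tfrac13\gamma^{-n}.
\end{align*}
The numbers $t_d$ are therefore more than $\frac23\gamma^{-n}$ apart. For each $i$, the $\gamma^n$ intervals $Y_i+t_d$ are disjoint.

\textit{Step 2: a separated family.} Divide each $Y_i+t_d$ into $M$ subintervals of length $\tau=1/(2\gamma^nM)$, indexed by $(i,d,u)$ with $1\leq u\leq M$. Fix a smooth function $\zeta$ supported in $(0,1)$ with $\zeta(1/2)=1$. To a subinterval $[y_0,y_0+\tau]$, attach the bump $\kappa\tau^s\zeta((y-y_0)/\tau)$. For small enough $\kappa=\kappa(s)>0$, every sum of bumps on nonoverlapping subintervals belongs to $B^s$. Let $M$ be the largest integer with $\kappa\tau^s>80\epsilon$. For small $\epsilon$, the number of triples $R=n\gamma^nM=n/(2\tau)$ is comparable to $nN$, with constants depending only on $s$.

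A vector $\omega\in\{0,1\}^R$ defines $f_\omega\in\HH_n^s$ as follows. Let $q\phi_{j_i}$ be the sum of the bumps with $\omega_{i,d,u}=1$, and let the other outer functions vanish. By the Varshamov--Gilbert bound, there are at least $2^{R/8}$ vectors with pairwise Hamming distances at least $R/8$.

For every $(d,u)$ and every $T\subset\{1,\ldots,n\}$, use Step~1 to choose a \textit{test point} in $[0,1]^n$. At this point, $\xi_{j_i}$ is to be the midpoint of subinterval $(i,d,u)$ for $i\in T$, and its left endpoint for $i\notin T$. There are at most $X=2^nR/n$ test points.

For any two of our vectors, some $(d,u)$ has at least $n/8$ indices $i$ at which they differ. At least $n/16$ of these differ in the same direction; let $T$ be the set of those indices. At the corresponding test point, one function vanishes, while the other equals $\vert T\vert\kappa\tau^s/q\geq\kappa\tau^s/40>2\epsilon$. The approximating networks thus produce at least $2^{R/8}$ different sign vectors of $\tilde f-\epsilon$ on the test points.

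\textit{Step 3: counting sign vectors.} We argue as in \cite{GJ,BMM,BHLM}, with Warren's bound in the following form \cite[Cor.~2.1]{GJ}: a family of $Z\geq W$ polynomials of degree at most $\delta$ in $W$ real variables has at most $(8e\delta Z/W)^W$ sign vectors in $\{-,0,+\}^Z$.

Fix an architecture with at most $W$ weights. Given a test point and the activation pattern of the earlier layers, the input of a unit is a polynomial of degree at most $W$ in the weights. Partitioning the weight space one layer at a time gives at most $(8eXW)^{WL}$ sign vectors. Treating all units and all $2^W$ activation patterns at once gives at most $(8eXW2^W)^W$. There are $(n+W)^{\OO(W)}$ architectures.

We may assume that $W\leq nN$, since otherwise there is nothing to prove. For $\epsilon\leq\epsilon_0(n,s)$, both $\log(8eXW)$ and $\log(n+W)$ are then $\OO(\log N)$. Comparison with Step~2 yields
\begin{align*}
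nN=\OO_s(WL\log N),\qquad nN=\OO_s(W^2+W\log N),
\end{align*}
which proves (iv).
\end{proof}

By (i) and (ii), the optimal size for each nonconstant $f\in\PP_n$ lies between two absolute multiples of $n\log(1/\epsilon)$ once $\epsilon$ is small. At that size, depth of order $\log(1/\epsilon)$ is also necessary. By (iii) and (iv), the optimal size for $\HH_n^s$ has exact order $\epsilon^{-1/(2s)}$ in each dimension. If the depth is limited to $L$, where $\log^3N\leq L\leq N^{1/2-\delta}$ and $\delta>0$, then for small $\epsilon$ the optimal size is $nN/(L\log N)$, up to factors depending only on $s$ and $\delta$.

Proposition~\ref{prop:KC} and part (i) give the following improvement of \cite[Thm.~4.1]{MY}, under the same hypotheses.

\begin{corollary}[Exponential convergence on $K_C$]
Every $f\in K_C$ with $\Vert f\Vert_\infty\leq1$ is approximated with error $0<\epsilon<1$ by a ReLU network with
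\begin{align*}
L&=\OO\Big(\log\frac1\epsilon+n^C\log n+\log\frac1{1-\eta}\Big),\\
W&=\OO\Big(n\log\frac1\epsilon+n^{C+1}\log n+n\log\frac1{1-\eta}+n(2n+2)^{nC}\Big).
\end{align*}
\end{corollary}

We close this section with the setting of Lai and Shen \cite{lai} and He \cite{he}, where the inner functions are only known to be monotone and H\"older continuous. The proof adapts the memorization scheme of Vardi, Yehudai and Shamir \cite{vardi}.

\begin{corollary}[Other inner functions]
Let $f$ have the form \eqref{eq:general}, with monotone H\"older continuous $\psi_{i,j}$ and Lipschitz continuous $\phi_j$. For $0<\epsilon<1$, there is a ReLU network of size $\OO_f(\epsilon^{-1/2}\log^{1/2}(2/\epsilon))$ that approximates $f$ with error $\epsilon$.
\end{corollary}

\begin{proof}
After rescaling, Proposition~\ref{prop:outer} with $s=1$ handles the outer functions. It is therefore enough to approximate a nondecreasing H\"older function $g:[0,4]\to[0,1]$ on $[0,2]$ with error $\OO(\epsilon)$. Let $N=\lceil1/\epsilon\rceil$. Choose an integer $1\leq b=\OO_g(\log(2/\epsilon))$ such that $g$ varies by at most $\epsilon$ over distances $2^{-b}$. By the median device, we need only compute $\lfloor Ng(u2^{-b})\rfloor$ for integers $0\leq u<2^{b+2}$.

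By monotonicity, this number equals $\#\{i:t_i\leq u\}$ for some integers $0\leq t_1\leq\cdots\leq t_N\leq2^{b+2}$. Group these thresholds into consecutive blocks of $r=\lceil\sqrt{N/b}\rceil$, padding with copies of $2^{b+2}$ so that the last block ends with one. Consider the index of the first block that contains a threshold above $u$, and the integer whose $\OO(rb)$ bits list that block. Both are step functions of the integer $u$ with $\OO(N/r)$ jumps, so they cost $\OO(N/r)$ weights. Extracting the $r$ thresholds and comparing them with $u$ costs $\OO(rb)$ weights, and gives the count. The total is $\OO(\sqrt{Nb}+b)$.
\end{proof}

\section{Discussion}

The roughness of K\"oppen's inner function costs a deep ReLU network only $\OO(n\log(n/\epsilon))$ weights. The exponent $[1+\log(n+1)]/2$ of \cite{MY} can therefore be removed without changing the inner function. The optimal size is logarithmic in $1/\epsilon$ for piecewise linear outer functions, and has the univariate order $\epsilon^{-1/(2s)}$ for outer functions of smoothness $s$.

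As in \cite{MY,lai,he}, our hypotheses concern the outer functions. They cannot be replaced by classical smoothness of $f$, for which exponents proportional to $n$ are unavoidable \cite{yarotsky17}. The number of breakpoints in part (i) may be exponential in $n$. The networks in part (iii), like other networks based on bit extraction, need weights of high precision.

One gap remains in Theorem~\ref{thm:main}. When the depth is unrestricted, we have only placed the coefficient of $\epsilon^{-1/(2s)}$ between multiples of $\sqrt n$ and $n$, and we do not know its true order.

\end{document}
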